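# Undecidability in consistent bilateral assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

An assignment rule selects a nonnegative matrix with given row and column sums, for any number of rows and columns. We take all rules to be symmetric and continuous. A rule is *consistent* if it selects every submatrix of a matrix that it selects. Moulin (2017) showed that a consistent rule minimizes a separable convex cost if it is strictly monotonic and meets one of two boundary conditions.

We show that no algorithm decides whether a given integer matrix is selected by some consistent rule. This remains true if the rule must be weakly monotonic and meet both boundary conditions. Some integer matrix is selected by a consistent rule, but by no computable one. In fact the computable rules are nowhere dense among consistent rules, in the topology of pointwise convergence.

## 1 The question and the punchline

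A representation theorem for an axiom of fairness does two jobs. It describes the rules meeting the axiom, typically through a function that the designer is free to choose. It also provides a test: shown a few past decisions, we can tell whether one of these rules would have made them. For Consistency, the standard is set by Young's theorem ([21]). When a single commodity is rationed, the symmetric, continuous and consistent rules are exactly the parametric ones.

Bilateral assignment is the two-dimensional counterpart. Agent $i$ must receive a total $x_i$, resource $a$ is available in the amount $r_a$, and we must choose a matrix $[y_{ia}]$ with these sums. Think of placing several groups of students in schools, or dividing several kinds of work among employees. Throughout the paper, rules are continuous, treat agents symmetrically and resources symmetrically, and are defined for problems of all sizes.

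Moulin ([14]) proves that a consistent rule is *welfarist*, meaning that it minimizes $\sum W(y_{ia})$ for some smooth and strictly convex $W$, provided it meets a strict monotonicity axiom and a boundary condition. Strict monotonicity excludes the natural maxmin and minmax rules. These two are limits of welfarist rules, however, and one may expect the other consistent rules to be similar borderline cases, awaiting a two-dimensional version of Young's theorem.

Our punchline is that neither job of a representation theorem can be done effectively here.

*There is no test.* Deciding whether an integer matrix is selected by some consistent rule is equivalent to the halting problem (Theorem 1). So is the same question for a finite list of $2\times 2$ matrices. For welfarist rules, by contrast, testing a positive matrix is a linear program.

*There is no effective description, even up to approximation.* The computable rules are nowhere dense among consistent rules (Theorem 2). So is any family whose members can be approximated by computable consistent rules, such as the welfarist family. A single integer precedent can be compatible with Consistency and yet force a manager who honors it to use an uncomputable rule.

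The source of the difficulty is that Consistency does not require marginal costs to be numbers. They may lie in any ordered group, commutative or not. Thus a finite piece of the multiplication table of an ordered group, with each product replaced by its rank, is selected by a consistent rule. Conversely, any consistent rule selecting such a table must respect, in larger problems, enough consequences of the inequalities it displays. We choose inequalities that simulate a Turing machine.

After a review of the literature, Section 3 sets up the model and derives some properties of all consistent rules. Section 4 builds rules from ordered groups. Section 5 explains how precedents enforce inequalities. The two theorems are in Section 6, and concluding comments in Section 7. The longer proofs are in Section 8.

## 2 Related literature

Consistency goes back to Balinski and Young's work on apportionment ([4]); see [20] for a survey. Young ([21]) and Lensberg ([12]) link it to the optimization of a separable objective, in rationing and in bargaining respectively. For matrices it is combined with proportionality in [3], [13] and [15].

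The closest work is [14], whose model and axioms we adopt. Its proof turns the rule into an associative operation, which strict monotonicity and continuity identify with the addition of real numbers. We study what happens when that identification is not available. Our replication arguments extend those of [21].

Theorem 1 concerns revealed preference. Chambers, Echenique and Shmaya ([8]) give general conditions under which the testable implications of a theory can be enumerated by an algorithm. Those of Consistency can be enumerated, but not decided. Uncomputability is known elsewhere in economic theory, for instance for competitive equilibrium ([18]). The nearest analogue of our results is in the theory of tilings, where local constraints in two dimensions are undecidable ([5]) and may have only uncomputable solutions ([16]).

We borrow several tools. Assignment with costs in an ordered *commutative* semigroup is studied in [7], and our existence proof adapts the successive shortest path algorithm ([2]). Machines are encoded by relations between words as in Post ([17]). We place these relations in a group of triangular matrices, in the spirit of Abels ([1]) and Kharlampovich ([11]). The link between non-commutation and infinitesimal elements in ordered groups is classical ([10]).

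Undecidability in ordered groups is not new: Bludov and Glass ([6]) construct a finitely presented orderable group with unsolvable word problem. Related algorithmic questions are discussed in [9]. A statement about groups does not suffice here, because an arbitrary consistent rule is not known to come from a group. All we extract from it is a family of monotone maps on a bounded chain.

## 3 Assignment problems and consistent rules

A *problem* $P=(x,r)$ consists of vectors $x\in\mathbb R_+^N$ and $r\in\mathbb R_+^A$ with equal sums. The sets $N$ of agents (rows) and $A$ of resources (columns) are finite and of arbitrary size; we number their elements $1,2,\dots$. The set $\Phi(P)$ contains the nonnegative matrices with *margins* $P$, that is, with row sums $x$ and column sums $r$. We write $y_i$ for row $i$ of $y$.

**Definition 1** *A rule $F$ selects $F(P)\in\Phi(P)$ for every problem. It commutes with permutations of the agents and with permutations of the resources, and it is continuous in $P$ for each size. A matrix is $F$-fair if it equals $F(P)$ for some $P$.*

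- **Consistency (CSY):** all submatrices of an $F$-fair matrix are $F$-fair.

We write $\mathcal C$ for the set of consistent rules, with the topology of pointwise convergence. The other axioms of [14] are the following.

- **Monotonicity (MON):** moving endowment to resource $a$ from other resources lowers no entry of column $a$; likewise for agents and rows.
- **Strict Monotonicity (MON\*):** such a move strictly raises each entry of column $a$ with $0<y_{ia}<x_i$; likewise for rows.
- **Positive Entries (PE):** $y_{ia}>0$ whenever $x_i,r_a>0$.
- **Bounded Entries (BE):** take a sequence of problems of fixed size in which the least feasible value of $y_{ia}$ tends to infinity, while the largest feasible values of the other entries stay bounded. Then the gap between $y_{ia}$ and its least feasible value tends to zero.

By the theorem of [14], a rule meeting CSY, MON\*, and either PE or BE is welfarist. The next two lemmas use CSY only. Their proofs are in Section 8.

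**Lemma 1** *Fix $F\in\mathcal C$. The following statements hold, as do their counterparts for columns.*

*i) Limits of fair matrices are fair. Repeating rows of a fair matrix leaves it fair.*

*ii) Any two rows of a fair matrix are comparable coordinatewise.*

*iii) If $y$ is fair and $0\le t\le y_{ia}$, we can append a row $v\le y_i$ with $v_a=t$ so that the matrix remains fair. We can instead prescribe the sum of $v$ to be any number in $[0,x_i]$.*

For two matrices of the same size, let $D(y,y')$ be the directed graph with an arc $i\to a$ when $y_{ia}>y'_{ia}$, and an arc $a\to i$ when $y_{ia}<y'_{ia}$.

**Lemma 2** *If $F\in\mathcal C$ and $y,y'$ are $F$-fair, then $D(y,y')$ has no directed cycle. Consequently $F$ meets MON, and for problems of the same size*
$$\|F(P)-F(P')\|_\infty\le\|P-P'\|_1. \tag{1}$$

## 4 Rules with non-commuting marginal costs

An *ordered group* is a group with a linear order preserved by multiplication on either side. We order direct products lexicographically, the first factor being dominant; factors $\mathbb Z$ and $\mathbb R$ are additive. A non-commutative example is the group $\mathrm{Aff}$ of increasing affine maps of the line under composition, where $f<g$ means $f(s)<g(s)$ for all large $s$.

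Fix an ordered group $G$ and a weakly increasing *marginal cost* $\mu:(0,\infty)\to G$. To a matrix $y$ attach the graph $\mathcal G(y)$ with

- an arc $i\to a$ of weight $\mu(s)$ for each $s>y_{ia}$;
- an arc $a\to i$ of weight $\mu(t)^{-1}$ for each $t$ with $0<t<y_{ia}$.

The weight of a walk is the product of the weights of its arcs, taken in order.

**Definition 2** *The matrix $y$ is $\mu$-stable if every closed walk of $\mathcal G(y)$ has weight at least $1$.*

If $y$ is positive and $\mu(y_{ia})=\alpha_i\beta_a$ for all $i,a$, then $y$ is stable. Indeed the arcs weigh at least $\alpha_i\beta_a$ and $\beta_a^{-1}\alpha_i^{-1}$ respectively, and these bounds telescope.

**Lemma 3**

*i) If $\mu$ is strictly increasing, each problem has exactly one $\mu$-stable assignment, and this defines a rule $F^\mu\in\mathcal C$. It meets PE if the range of $\mu$ has no lower bound in $G$, and BE if it has no upper bound.*

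*ii) Let $F\in\mathcal C$, and let $\mu$ be strictly increasing on $(0,\varepsilon]$ and constant on $[\varepsilon,\infty)$. Each problem has exactly one $\mu$-stable assignment whose excess matrix $[(y_{ia}-\varepsilon)_+]$ is $F$-fair. This defines a rule $F'\in\mathcal C$, and*
$$\|F'(P)-F(P)\|_\infty\le(2|N||A|+1)\,\varepsilon\quad\text{for all }P. \tag{2}$$

The proof is in Section 8. With $G=\mathbb R$ and $\mu=W'$, statement *i)* gives the welfarist rules. Statement *ii)* lets us graft a marginal cost onto an arbitrary consistent rule.

**Definition 3** *Let $X$ be a finite subset of an ordered group, and let $z_1<\dots<z_K$ be the distinct products $uv$ with $u,v\in X$. The table of $X$ is the $X\times X$ matrix with $y_{uv}=j$ when $uv=z_j$.*

**Lemma 4** *Every table $y$ is fair for a rule in $\mathcal C$ meeting PE and BE. Moreover, the rules for which some positive multiple of $y$ is fair are dense in $\mathcal C$.*

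**Proof** In $\mathbb R\times G\times\mathbb R$ set
$$\mu(t)=\begin{cases}(\ln t,\,1,\,0)&\text{if }t<1,\\ (0,\,z_{\lfloor t\rfloor},\,t-\lfloor t\rfloor)&\text{if }1\le t\le K,\\ (t,\,1,\,0)&\text{if }t>K.\end{cases}$$
This map is strictly increasing and unbounded in both directions. Also $\mu(y_{uv})=(0,u,0)(0,v,0)$, so $y$ is $F^\mu$-fair.

For density, apply Lemma 3 *ii)* to any $F\in\mathcal C$ and the marginal cost $t\mapsto\mu(\min\{Kt/\varepsilon,K\})$. The matrix $(\varepsilon/K)y$ is stable and has zero excess, so it is $F'$-fair. Let $\varepsilon\to0$ in (2). ∎

For example, the maps $s$, $s+1$ and $2s$ in $\mathrm{Aff}$ have the table
$$\begin{bmatrix}1&2&4\\2&3&5\\4&6&7\end{bmatrix}.$$
A consistent rule selects it. No welfarist rule does, because that would require $W'(5)=W'(2)+W'(4)-W'(1)=W'(6)$.

## 5 Inequalities enforced by precedents

A *system* $\Sigma$ is a finite list of inequalities $\omega<\omega'$ between nonempty words in a finite set $V$ of variables. It is *basic* if each inequality has the form $u<v$, $uv<w$ or $w<uv$, with $u,v,w\in V$ not necessarily distinct. We need a strong and a weak notion of solution.

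**Definition 4** *A group solution gives the variables values greater than $1$ in an ordered group, so that all inequalities hold strictly.*

*A chain solution consists of a linearly ordered set $J$, with least element $p_0$ and greatest element $p_1$, and a weakly increasing map $u:J\to J$ for each variable, such that*
$$up>p\ \text{ for }p<p_1,\qquad up_1=p_1,\qquad up_0<p_1,$$
*and $\omega p\le\omega'p$ for every inequality $\omega<\omega'$ and every $p\in J$. Words act by composition: $uvp=u(vp)$.*

**Definition 5** *A list of $2\times2$ matrices certifies a basic system if there are numbers $t_0>0$ and $t_u>t_0$ $(u\in V)$ with the following properties. We have $t_u<t_v$ for each inequality $u<v$. The list contains a matrix of the form*
$$\begin{bmatrix}<t_0&>t_v\\>t_u&<t_w\end{bmatrix}\text{ for each }uv<w,\qquad \begin{bmatrix}>t_0&<t_v\\<t_u&>t_w\end{bmatrix}\text{ for each }w<uv. \tag{3}$$
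*It also contains a seed: a matrix whose upper left entry is below $t_0$ and whose other entries exceed every $t_u$.*

A single matrix certifies $\Sigma$ if the list of its $2\times2$ submatrices does, with rows and columns taken in any order. This property depends only on the signs and the order of the entries. It is decidable for integer matrices, and it survives small perturbations.

An algorithm *consults* $F$ if it may ask for the value of $F$ at any rational problem, to any precision. The rule is *computable* if an ordinary algorithm can supply these answers.

**Lemma 5** *Let $\Sigma$ be a basic system.*

*i) If $\Sigma$ has a group solution, it is certified by the table of a set with at most $5(|V|+1)$ elements.*

*ii) If $F\in\mathcal C$ and a list of $F$-fair matrices certifies $\Sigma$, then $\Sigma$ has a chain solution.*

*iii) In case ii) there is an algorithm consulting $F$ that halts on every pair of words $\omega,\omega'$, and announces either $\omega p_0<\omega'p_0$ or $\omega p_0\ge\omega'p_0$. Each announcement is true in some chain solution.*

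Recall that a set of integers is *enumerable* if an algorithm can list its elements.

**Lemma 6** *Let $E_0,E_1$ be disjoint enumerable sets.*

*i) We can compute from $n$ a basic system $\Sigma_n$ that has a group solution if $n\notin E_0$, and no chain solution if $n\in E_0$.*

*ii) There are a basic system $\Sigma^*$ with a group solution, and words $\omega_n,\omega'_n$ computable from $n$, such that in every chain solution of $\Sigma^*$*
$$n\in E_0\Rightarrow\omega_np_0<\omega'_np_0,\qquad n\in E_1\Rightarrow\omega_np_0>\omega'_np_0.$$

Both lemmas are proved in Section 8.

## 6 Undecidable precedents and uncomputable rules

Call a matrix *admissible* if it is $F$-fair for some $F\in\mathcal C$. A finite list of matrices is admissible if a single $F\in\mathcal C$ makes all of them fair.

**Theorem 1**

*i) No algorithm decides whether a matrix of positive integers is admissible. The admissible ones are not even enumerable. The same is true of finite lists of $2\times2$ positive integer matrices. These statements also hold if the rule is required to meet MON, PE and BE.*

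*ii) The inadmissible finite lists of integer matrices are enumerable. Admissibility, of one matrix or of a list of $2\times 2$ matrices, is Turing equivalent to the halting problem.*

**Proof** Apply Lemma 6 *i)* with $E_0$ the halting set and $E_1$ empty. Given $n$, compute $\Sigma_n$ and $K=5(|V|+1)$. Then compute the finite set $\mathcal Y_n$ of square matrices of order at most $K$, with entries in $\{1,\dots,K^2\}$, that certify $\Sigma_n$.

If $n\notin E_0$, Lemma 5 *i)* shows that $\mathcal Y_n$ contains a table. By Lemmas 2 and 4, this table and its submatrices are fair for a consistent rule meeting MON, PE and BE.

If $n\in E_0$, Lemma 5 *ii)* shows that no member of $\mathcal Y_n$ is admissible, and neither is the list of its $2\times2$ submatrices.

So each of the decision problems in *i)* solves the halting problem, and enumerating its positive instances would enumerate the complement of $E_0$, which is impossible. The enumerability claim in *ii)* is proved in Section 8.6. It gives the reduction in the other direction. ∎

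We say that $F$ *separates* $E_0$ from $E_1$ if some algorithm consulting $F$ halts on every $n$, with answer $0$ when $n\in E_0$ and $1$ when $n\in E_1$.

**Theorem 2**

*i) For any disjoint enumerable sets $E_0,E_1$, the rules separating $E_0$ from $E_1$ include an open and dense subset of $\mathcal C$.*

*ii) The computable rules are nowhere dense in $\mathcal C$.*

*iii) There is a positive integer matrix $y^*$, fair for a consistent rule meeting MON, PE and BE, such that no matrix $y$ with $\|y-y^*\|_\infty<1$ is fair for a computable consistent rule.*

**Proof** Take $\Sigma^*$ from Lemma 6 *ii)*, and a table $y^*$ certifying it. Let $\mathcal U$ be the set of $F\in\mathcal C$ such that $F(P)$ certifies $\Sigma^*$ for some $P$.

The set $\mathcal U$ is open, because certification is an open condition. It is dense by Lemma 4, because all positive multiples of $y^*$ certify $\Sigma^*$. For $F\in\mathcal U$, the algorithm of Lemma 5 *iii)* applied to $\omega_n,\omega_n'$ separates $E_0$ from $E_1$.

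Now choose disjoint enumerable sets that no decidable set separates ([19]). Then $\mathcal U$ contains no computable rule, which proves *ii)*. The numbers $t_0,t_u$ used for $y^*$ in the proof of Lemma 5 *i)* are integers. So the same numbers serve for any $y$ with $\|y-y^*\|_\infty<1$. Together with Lemmas 2 and 4, this proves *iii)*. ∎

*Remark 1* The welfarist family behaves quite differently. By Lemma 4 of [14], a positive matrix is selected by some welfarist rule if and only if there are reals $\alpha_i,\beta_a$ whose sums $\alpha_i+\beta_a$ are ordered exactly like the entries. This is a linear program.

Moreover, every welfarist rule is a limit of computable ones. Approximate $W'$ pointwise by strictly increasing, piecewise linear functions with finitely many rational pieces. The corresponding rules are computable, and every limit of their solutions is $W'$-stable. Hence the welfarist rules and all their limits form a nowhere dense subset of $\mathcal C$.

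*Remark 2* Theorem 1 is tight in two respects. If MON is strengthened to MON\* while PE and BE are kept, the theorem of [14] brings back the linear program. If symmetry is dropped, every matrix $y^0$ is selected by a consistent rule: minimize $\sum(y_{ia}-y^0_{ia})^2$, with $y^0$ extended by zeros.

## 7 Concluding comments

### 7.1 Proving admissibility

An inadmissible integer matrix always has a finite refutation. Therefore ZFC set theory, if it is free of contradiction, proves the admissibility of admissible matrices only. Its theorems are enumerable, so by Theorem 1 some integer matrix is admissible although ZFC cannot prove it.

### 7.2 Bilateral rationing

In the rationing variant ([14], Section 7.2, and [15]), total demand may exceed total supply. A symmetric, continuous and consistent rule for that model restricts to a member of $\mathcal C$ on balanced problems. Conversely, each $F\in\mathcal C$ extends to such a rule: add a fictitious resource equal to the deficit, apply $F$, and erase that column. So Theorem 1 carries over, with the same balanced precedents.

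### 7.3 Open questions

Our proofs let the numbers of agents and of resources both grow without bound. We do not know whether admissibility is decidable for rules defined only on problems with at most three resources. Nor do we know whether it becomes decidable under the Inverse Consistency axiom of [14]. Finally, are the rules $F^\mu$ dense in $\mathcal C$? A positive answer would describe all consistent rules in terms of ordered groups, though not effectively.

## 8 Appendix: proofs

### 8.1 Lemma 1

**Statement i)** Limits of fair matrices are fair by continuity. Let $y=F(x,r)$. Replace each agent by $K$ copies, and $r$ by $Kr$. Copies receive equal rows, so the solution consists of $K$ copies of one matrix with margins $(x,r)$. This matrix is fair by CSY, hence equals $y$. Now delete the unwanted copies.

We record a consequence. Fix $A$ and $x\ne0$. Let $Y$ be the compact set of fair matrices with row sums $x$, and $\Delta$ the unit simplex of $\mathbb R^A$. For positive weights $w\in\mathbb R^N$ define
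$$f_w:Y\to\Delta,\qquad f_w(y)=\frac{\sum_iw_iy_i}{\sum_iw_ix_i}. \tag{4}$$
*If $w$ is rational, $f_w$ is a homeomorphism.* Indeed we may take $w$ integral. Then $f_w(y)=\delta$ exactly when $y$, with row $i$ repeated $w_i$ times, solves the corresponding problem with resources $(\sum w_ix_i)\delta$. There is exactly one such $y\in Y$. So $f_w$ is a continuous bijection from a compact set.

**Statement ii)** In the $2\times2$ case, $Y$ is an arc parametrized by $r_1$. For rational $w$ the function $r_1\mapsto w_1y_{11}+w_2y_{21}$ is continuous, one-to-one, nonnegative, and zero at zero. So it increases. Letting $w$ tend to $(1,0)$ and to $(0,1)$, we obtain:
$$\text{for fixed row sums, }y_{11}\text{ and }y_{21}\text{ increase weakly with }r_1. \tag{5}$$
Similarly, for fixed column sums the first row increases weakly with $x_1$. Both rows equal $r/2$ when $x_1=x_2$, so $x_1\ge x_2$ implies $y_1\ge r/2\ge y_2$. Thus no fair $2\times2$ matrix has incomparable rows, and by CSY no fair matrix does.

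**Statement iii)** Take $K$ copies of each agent, a newcomer with total $\theta x_i$, and resources $Kr+\theta y_i$, where $0\le\theta\le1$. The newcomer's row is $0$ at $\theta=0$. By *i)* it is $y_i$ at $\theta=1$. So for some $\theta$ this row, call it $v^K$, has the prescribed entry or sum.

One copy of each old agent forms a fair matrix $y^K$ with row sums $x$ and column sums $r+(\theta y_i-v^K)/K$. Hence $y^K\to y$. Appending $v^K$ to $y^K$ gives a fair matrix, so appending a limit point $v$ of $v^K$ to $y$ does too. The sum of $v$ is at most $x_i$, and *ii)* gives $v\le y_i$. ∎

### 8.2 Lemma 2

Suppose some pair of fair matrices has a directed cycle. Choose the shortest one over all pairs, with $m\ge2$ rows and $m$ columns. For $m\times m$ matrices, with indices modulo $m$, write
$$y\rhd y'\iff y_{ii}>y'_{ii}\text{ and }y_{i,i+1}<y'_{i,i+1}\text{ for all }i.$$
By CSY and symmetry there are fair matrices with $y\rhd y'$. Any such pair agrees in all other cells, since a difference there would create a shorter cycle.

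**Step 1** *We may assume that $y$ and $y'$ have the same row sums.*

Suppose $x_i>x_i'$. By Lemma 1 *iii)* and CSY, we can replace $y_i$ by a row $v\le y_i$ with sum $x'_i$. Then $v_{i+1}<y'_{i,i+1}$, and $v_a\le y'_{ia}$ for $a\ne i,i+1$. Hence $v_i>y'_{ii}$, and the relation $\rhd$ persists. If $x_i<x'_i$, lower $y'_i$ in the same way. Treat the rows one at a time.

For $m=2$ this already contradicts (5). In general we use $Y$ and $f_w$ from (4), for these common row sums. Let $L(d)$ be the matrix with rows $d_i(e_i-e_{i+1})$, where the $e_i$ are the unit vectors. If $y\rhd y'$ in $Y$, then $y-y'=L(d)$ with all $d_i>0$. In that case $f_w(y)=f_w(y')$ if and only if all the products $w_id_i$ are equal.

**Step 2** *If $y\rhd y'$ in $Y$, their midpoint $\bar y$ is in $Y$.*

Put $w_i=1/d_i$ and take positive rational weights $w^k\to w$. The preimage under $f_{w^k}$ of the segment from $f_{w^k}(y)$ to $f_{w^k}(y')$ is an arc in $Y$ joining $y$ to $y'$. A subsequence of these arcs converges in the Hausdorff metric to a compact connected set $C\subseteq Y$ containing $y$ and $y'$. The segments shrink to a point, so $f_w$ is constant on $C$.

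Therefore each $z\in C$ with $z\rhd y'$ has the form $y'+\theta L(d)$. The set $\{z\in C:z\rhd\bar y\}$ is open in $C$, contains $y$, and omits $y'$. Its members have $\theta>1/2$, so its only possible boundary point is $\bar y$. As $C$ is connected, $\bar y\in C$.

**Step 3** *The set $Y$ has a flat piece.*

By Step 2 and closedness, the whole segment $[y',y]$ lies in $Y$. Replace $y,y'$ by two interior points of this segment, in the same order. They have positive diagonals, hence no null column.

Let $g$ be the inverse of $f_{(1,\dots,1)}$. Then $y=g(\delta)$ and $y'=g(\delta')$ with $\delta,\delta'$ interior to $\Delta$. For small vectors $\alpha,\beta$ parallel to $\Delta$, Step 2 gives
$$g(\delta+\alpha)+g(\delta'+\beta)=2g\big(\tfrac12(\delta+\delta'+\alpha+\beta)\big).$$
The right side depends only on $\alpha+\beta$. It follows that
$$g(\delta+\alpha+\beta)-g(\delta+\alpha)=g(\delta'+\beta)-g(\delta')=g(\delta+\beta)-g(\delta).$$
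Being continuous, $g$ is affine near $\delta$.

Members of $Y$ near $y$ are $\rhd\,y'$, so they lie in $y+L(\mathbb R^m)$. Thus a neighborhood of $y$ in $Y$ is an open piece of $y+L(E)$, for some hyperplane $E=\nu^\perp$ of $\mathbb R^m$. This hyperplane contains the positive vector $d$, so $\nu$ has coordinates of both signs.

**Step 4** *The contradiction.*

For a positive vector $v$ write $1/v$ for the vector of reciprocals. On the flat piece, $f_{1/v}$ is affine. Its linear part is a positive multiple of
$$b\mapsto\sum_i(b_i/v_i)(e_i-e_{i+1}),\qquad b\in E.$$
This is a positive diagonal scaling followed by a fixed linear map whose kernel is the line of constant vectors. Hence the orientation of the image of a basis $b^1,\dots,b^{m-1}$ of $E$ is given by the sign of $\det(b^1,\dots,b^{m-1},v)$. Up to a factor independent of $v$, this is the sign of $\nu\cdot v$.

Choose positive rational vectors with $\nu\cdot v>0>\nu\cdot v'$. The homeomorphism $f_{1/v'}\circ f_{1/v}^{-1}$ of $\Delta$ reverses orientation near an interior point, so it has degree $-1$. But it maps each face of $\Delta$ into itself, because coordinate $a$ of $f_w(z)$ vanishes exactly when column $a$ of $z$ is null. The straight-line homotopy to the identity also preserves faces, so the degree is $1$. This contradiction proves that there is no cycle.

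**Step 5** *Consequences.*

Let $y=F(P)$ and $y'=F(P')$. The numbers $|y_{ia}-y'_{ia}|$ form a flow on the acyclic graph $D(y,y')$. This flow decomposes into paths from vertices with net outflow to vertices with net inflow, of total value $\frac12\|P-P'\|_1$. This gives (1).

If $P$ comes from $P'$ by moving endowment to $a$, all these paths end at $a$, so no arc leaves $a$. The argument for rows is the same, and MON follows. ∎

### 8.3 Lemma 3

**Step 1** *For any weakly increasing $\mu$, every problem has a stable assignment.*

Fix $\delta>0$, and consider matrices whose entries are multiples of $\delta$. Give such a matrix an arc $i\to a$ of weight $\mu(y_{ia}+\delta)$ and, if $y_{ia}>0$, an arc $a\to i$ of weight $\mu(y_{ia})^{-1}$. Call it *good* if all closed walks weigh at least $1$. The zero matrix is good.

Take a good matrix, a row $i_0$ and a column $a_0$. Every column and every nonzero row can be reached from $i_0$. For a reachable vertex $v$ let $d(v)$ be the least weight of a walk from $i_0$ to $v$. A simple path attains it, since deleting a closed subwalk cannot raise the weight. Every arc $u\to v$ of weight $\gamma$ between reachable vertices satisfies
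$$d(v)\le d(u)\gamma, \tag{6}$$
with equality along a least-weight simple path to $a_0$.

Along this path, add $\delta$ to the cells crossed from row to column, and subtract $\delta$ from the others. The sums of row $i_0$ and of column $a_0$ rise by $\delta$, and no other sum changes. Each arc of the path becomes weakly heavier or disappears. The opposite arc now has the inverse of its former weight. So (6) still holds with the same $d$.

Following (6) around a closed walk at $v$ of weight $\gamma$ gives $d(v)\le d(v)\gamma$, that is, $\gamma\ge1$. The unreachable vertices are still null rows and lie on no closed walk. Hence the new matrix is good.

By induction, every problem with margins in $\delta\mathbb N$ has a good assignment. Let $\delta\to0$, let the margins tend to $P$, and let $y$ be a limit point of the good matrices $y^\delta$. A closed walk of $\mathcal G(y)$ uses finitely many numbers $s>y_{ia}$ and $t<y_{ia}$. For a suitable small $\delta$ these satisfy $s>y^\delta_{ia}+\delta$ and $t<y^\delta_{ia}$. The walk therefore weighs at least as much as a closed walk for $y^\delta$, and $y$ is stable.

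**Step 2** *If $y,y'\in\Phi(P)$ are stable, then $\mu$ is constant strictly between $y_{ia}$ and $y'_{ia}$, for all $i,a$.*

The margins are equal, so every arc of $D(y,y')$ lies on a simple directed cycle. In each cell of this cycle choose any number strictly between the two entries. These numbers define a closed walk of $\mathcal G(y')$, of weight $\gamma$ say. The reverse walk belongs to $\mathcal G(y)$ and has weight $\gamma^{-1}$. Hence $\gamma=1$ for all choices. Varying one number at a time proves the claim.

**Step 3** *Statement i).*

Steps 1 and 2 give existence and uniqueness. Stability is invariant under permutations and is inherited by submatrices. It passes to limits, because a walk of weight below $1$ survives small perturbations of $y$. Thus $F^\mu$ is symmetric and consistent. It is locally bounded with a closed graph, hence continuous.

For PE, suppose $y_{ia}=0$ while $y_{ib},y_{ja}>0$. In the walk $i\to a\to j\to b\to i$ the first arc can be given an arbitrarily low weight, contradicting stability.

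For BE, once the least feasible value of $y_{ia}$ is positive, the gap equals $\sum_{j\ne i,b\ne a}y_{jb}$. Suppose some such $y_{jb}$ stays above a positive number along a subsequence. In the walk $a\to i\to b\to j\to a$ the last three arcs can be given fixed weights, while the first becomes arbitrarily light. This again contradicts stability.

**Step 4** *Statement ii).*

By Step 2, all stable assignments of $P$ have the same truncation $[\min\{y_{ia},\varepsilon\}]$. So their excess matrices have the same margins $P'$, and at most one of them is $F$-fair.

For existence take a stable $y$ and put $\gamma=\mu(\varepsilon)$. Let $N'$ and $A'$ be the rows and columns containing an entry above $\varepsilon$. For $i\in N'$ and $a\in A'$, choose $b,j$ with $y_{ib},y_{ja}>\varepsilon$. Then $\mathcal G(y)$ has a walk
$$a\to j\to b\to i\quad\text{of weight at most }\gamma^{-1}\gamma\gamma^{-1}=\gamma^{-1}. \tag{7}$$
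If $y_{ia}<\varepsilon$, an arc $i\to a$ of weight below $\gamma$ would close this walk and contradict stability. So $y\ge\varepsilon$ on $N'\times A'$.

Replace the excess of $y$ by $F(P')$, which vanishes outside $N'\times A'$. Only the arcs of cells in $N'\times A'$ can change. There, the arcs $i\to a$ have weight $\gamma$ before and after the change. The new arcs $a\to i$ weigh at least $\gamma^{-1}$, so they can be replaced by the old walks (7). Hence the new matrix is stable, and its excess is $F(P')$.

Symmetry, consistency and continuity follow as in Step 3. Finally $\|F'(P)-F(P')\|_\infty\le\varepsilon$ and $\|P-P'\|_1\le2|N||A|\varepsilon$, so (1) gives (2). ∎

### 8.4 Lemma 5

**Statement i)** Identify the variables with their values in $G$. Let $X\subset G\times\mathbb Z$ consist of the pairs $(u,j)$, where $u$ is $1$ or a variable and $|j|\le2$. In the table of $X$, let $t_0$ be the rank of $(1,0)$ and $t_u$ the rank of $(u,0)$.

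The rows $(1,0),(u,2)$ and the columns $(1,-1),(v,1)$ give the products
$$\begin{bmatrix}(1,-1)&(v,1)\\(u,1)&(uv,3)\end{bmatrix}.$$
If $uv<w$, their ranks have the first pattern in (3). If $w<uv$, changing the signs of all the $\mathbb Z$-coordinates gives the second pattern. The displayed matrix, with $u=v$ the largest variable, gives a seed.

**Statement ii)** Choose open intervals $I_0\ni t_0$ and $I_u\ni t_u$ with positive rational endpoints. Take them so small that all inequalities of Definition 5 persist when each $t$ ranges over the closure of its interval. We write $s<I$ for $s<\inf I$, and $s>I$ for $s>\sup I$.

**Step 1** *Charts.*

Consider an $F$-fair matrix $M$ with distinct rows and distinct columns. By Lemma 1 *ii)* the rows and the columns are linearly ordered, and $M(p,q)$ increases weakly in the row $p$ and the column $q$. Let $p_0,\bar p$ be the least and greatest rows, and $q_0,\bar q$ the least and greatest columns.

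A *chart* is such a matrix with a marked row $p_1$ satisfying, for all $u\in V$,
$$M(p_0,\bar q)\in I_0,\quad M(p_1,q_0)<I_0,\quad M(p_1,\bar q)>I_u,\quad M(\bar p,q_0)>I_u. \tag{8}$$
A chart also carries weakly decreasing partial maps: $\varphi$ from the rows $p\le p_1$ to the columns, and $\psi_u$ from the columns to the rows. We require $\varphi(p_0)=\bar q$ and, wherever the maps are defined,
$$M(p,\varphi(p))\in I_0,\qquad M(\psi_u(q),q)\in I_u. \tag{9}$$

A chart exists. Take the seed, with rows $p_1,\bar p$ and columns $q_0,\bar q$. By Lemma 1 *iii)* append a row $p_0\le p_1$ with $M(p_0,\bar q)=t_0$.

**Step 2** *A chart can be enlarged so as to define any missing value of $\varphi$ or $\psi_u$.*

Let $p\le p_1$. Since $M(p_0,\bar q)\le M(p,\bar q)$, Lemma 1 *iii)* provides a column $q\le\bar q$ with $M(p,q)=M(p_0,\bar q)\in I_0$. Append it unless it is already present. By (8) we have $q>q_0$. The order of the rows does not change.

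If some $p'>p$ has $\varphi(p')>q$, let $\varphi(p)$ be the largest such $\varphi(p')$. Then
$$M(p,q)\le M(p,\varphi(p'))\le M(p',\varphi(p')),$$
so (9) holds. If some $p'<p$ has $\varphi(p')<q$, take the smallest such value instead; the inequalities are reversed. These two cases exclude each other. If neither occurs, put $\varphi(p)=q$. In all cases $\varphi$ remains weakly decreasing.

For $\psi_u(q)$, (8) gives $M(p_0,q)<t_u<M(\bar p,q)$. So we can obtain a row between $p_0$ and $\bar p$ with entry $t_u$ in column $q$, and we proceed in the same way.

**Step 3** *Every chart extends to a chain solution.*

Apply Step 2 countably often, treating every row and column that ever appears. In the union, $\varphi$ and the $\psi_u$ are everywhere defined, and every finite submatrix is fair. Let $J$ be the set of rows $p\le p_1$, and put
$$up=\min\{\psi_u(\varphi(p)),\,p_1\}.$$
This map increases weakly. We have $\psi_u(\varphi(p))>p$ by (9), because $I_u$ lies above $I_0$. Also $up_0=\psi_u(\bar q)<p_1$ by (8). An inequality $u<v$ holds weakly because $I_u$ lies below $I_v$.

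For the other inequalities fix $p\in J$. Put $q=\varphi(p)$, $p'=vp$, $q'=\varphi(p')$ and $p''=up'$. The matrix
$$Z=\begin{bmatrix}M(p',q')&M(p',q)\\M(p'',q')&M(p'',q)\end{bmatrix}$$
is fair, even if its rows or columns coincide. Moreover $Z_{11}\in I_0$. Let $Z'$ be the fair matrix supplied by (3).

Suppose the inequality is $uv<w$. As $p'\le\psi_v(q)$ and $p''\le\psi_u(q')$, we have
$$Z_{11}>Z'_{11},\qquad Z_{12}<Z'_{12},\qquad Z_{21}<Z'_{21}.$$
Lemma 2 forces $Z_{22}\le Z'_{22}<I_w$. Hence $p''<\psi_w(q)$, and $uvp\le wp$.

Suppose it is $w<uv$. There is nothing to prove if $p''=p_1$. Otherwise $p'=\psi_v(q)$ and $p''=\psi_u(q')$, so the three inequalities above are reversed. Lemma 2 forces $Z_{22}\ge Z'_{22}>I_w$. Hence $uvp=p''>\psi_w(q)\ge wp$.

**Statement iii)** The endpoints of the intervals are built into the algorithm. It runs through all rational problems $P$ with strictly increasing row sums and column sums, all choices of $p_1$ and of weakly decreasing partial maps with $\varphi(p_0)=\bar q$, and all precisions. It stops when the maps suffice to evaluate $\omega p_0$ and $\omega'p_0$, and its approximation of $F(P)$ proves (8) and (9). It then announces the comparison it has found. By Step 3, this comparison is true in a chain solution.

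The algorithm does stop. Some finite stage of the construction in Step 3 evaluates both words. Conditions (8) and (9) are open and $F$ is continuous, so they also hold at a nearby rational problem. A fine enough approximation verifies them there. ∎

### 8.5 Lemma 6

**Step 1** *From machines to monoids.*

There is a finitely presented monoid $S$, with words $\sigma_0,\sigma_1$ and words $\pi_n$ computable from $n$, such that in $S$
$$\sigma_0\ne\sigma_1,\qquad\pi_n=\sigma_j\iff n\in E_j\quad(j=0,1). \tag{10}$$

This is the construction of [17]. Take a deterministic machine that, on input $n\in E_j$, erases its tape and stops in a configuration $\sigma_j$, and that runs forever on all other inputs. Write configurations as words with two end markers and one state letter. Take one relation for each elementary move, including moves that add or remove a cell, and let $\pi_n$ be the initial configuration.

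A relation turns a configuration into its successor or into a predecessor. Successors are unique, so two configurations are equal in $S$ exactly when their computations meet. This gives (10).

**Step 2** *From monoids to groups.*

We construct a finitely presented group $\Gamma$, a homomorphism from $\Gamma$ to an ordered group $H$, and a computable map $\sigma\mapsto[\sigma]$ from words of $S$ to words of $\Gamma$, such that
$$\begin{aligned}\sigma=\sigma'\text{ in }S&\ \Rightarrow\ [\sigma]=[\sigma']\text{ in }\Gamma,\\ \sigma\ne\sigma'\text{ in }S&\ \Rightarrow\ [\sigma]\text{ and }[\sigma']\text{ have different images in }H.\end{aligned} \tag{11}$$

*The group $H$.* Order the additive group of the monoid ring $\mathbb Z[S]$ lexicographically, using any enumeration of $S$. Let $R$ be the ring of formal Laurent series over $\mathbb Z[S]$ in a central variable $\zeta$. Order its additive group by the sign of the lowest nonzero coefficient. The series with lowest coefficient $1$ form a multiplicative group $U$. Multiplication by $U$ on either side preserves lowest coefficients, hence the order of $R$. In particular $U$ is an ordered group.

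Let $H$ be the group of upper triangular $3\times3$ matrices over $R$ with diagonal entries in $U$. Call $T\in H$ positive if the first nonzero term of
$$(T_{11}-1,\ T_{22}-1,\ T_{33}-1,\ T_{12},\ T_{23},\ T_{13})$$
is positive. The diagonal is a homomorphism to $U^3$. On its kernel, $(T_{12},T_{23})$ is a homomorphism to $R^2$. On the kernel of the latter, $T_{13}$ is an injective homomorphism to $R$. In the last two cases, conjugation by $H$ multiplies these entries on both sides by elements of $U$. Hence $H$ is an ordered group.

*The group $\Gamma$.* Let $\xi_1,\dots,\xi_d$ generate $S$, and let $\mathbb F$ be the free group on $\gamma_0,\dots,\gamma_d$. Send $\gamma_0$ to $\zeta\in U$, and $\gamma_j$ to $1+\zeta\xi_j\in U$ for $j\ge1$.

The generators of $\Gamma$ are $\mathsf a,\mathsf b,\mathsf s$ and $\mathsf d_l(\gamma_j)$, for $l=1,2,3$ and $0\le j\le d$. The first three are sent to the elementary matrices $e_{13}(1),e_{23}(1),e_{12}(1)$. The generator $\mathsf d_l(\gamma_j)$ is sent to the diagonal matrix with the image of $\gamma_j$ in position $l$ and ones elsewhere. We impose the following relations, all of which hold in $H$:

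- $\mathsf d_l(\gamma_j)$ commutes with $\mathsf d_{l'}(\gamma_{j'})$ when $l\ne l'$;
- $\mathsf a$ commutes with $\mathsf b$, $\mathsf s$, $\mathsf d_2(\gamma_j)$ and $\mathsf d_1(\gamma_j)\mathsf d_3(\gamma_j)$;
- $\mathsf b$ commutes with $\mathsf d_1(\gamma_j)$, and $\mathsf s$ commutes with $\mathsf d_1(\gamma_j)\mathsf d_2(\gamma_j)$;
- $\mathsf s\mathsf b\mathsf s^{-1}=\mathsf a\mathsf b$.

Extend each $\mathsf d_l$ to a homomorphism on $\mathbb F$. For $\gamma\in\mathbb F$ put
$$\mathsf a_\gamma=\mathsf d_1(\gamma)\,\mathsf a\,\mathsf d_1(\gamma)^{-1},\qquad\mathsf b_\gamma=\mathsf d_2(\gamma)\,\mathsf b\,\mathsf d_2(\gamma)^{-1}.$$
Every $\mathsf a_{\gamma'}$ commutes with every $\mathsf b_\gamma$. Conjugation by $\mathsf d_1(\gamma)\mathsf d_2(\gamma)$ fixes $\mathsf s$ and sends $\mathsf a,\mathsf b$ to $\mathsf a_\gamma,\mathsf b_\gamma$. So $\mathsf s$ commutes with every $\mathsf a_\gamma$, and $\mathsf a_\gamma=\mathsf s\mathsf b_\gamma\mathsf s^{-1}\mathsf b_\gamma^{-1}$. It follows that the $\mathsf a_\gamma$ commute with one another.

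Thus $\gamma\mapsto\mathsf a_\gamma$ extends to a homomorphism $f\mapsto\mathsf a_f$ on the additive group of the group ring $\mathbb Z[\mathbb F]$. Conjugation by $\mathsf d_1(\gamma_j)^{\pm1}$ multiplies $f$ on the left by $\gamma_j^{\pm1}$. Conjugation by $\mathsf d_3(\gamma_j)^{\mp1}$ does so on the right. Hence the kernel is a two-sided ideal, and this remains true if we add relations.

For a word $\sigma$ in the $\xi_j$, obtain $f\in\mathbb Z[\mathbb F]$ by substituting $\gamma_0^{-1}(\gamma_j-1)$ for $\xi_j$. Let $[\sigma]$ be a word spelling out $\mathsf a_f$. Its image in $H$ is $e_{13}(\sigma)$, which gives the second line of (11).

Complete the presentation of $\Gamma$ by adding $[\sigma]=[\sigma']$ for each defining relation $\sigma=\sigma'$ of $S$. These relations hold in $H$. Since the kernel is an ideal, the first line of (11) follows.

**Step 3** *Forcing a variable to be infinitesimal.*

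Let $\Theta(k,g,h)$ denote the four inequalities
$$k^3<g,\qquad g<h,\qquad k^3g<gk,\qquad hk<kh.$$
They have a group solution in $B=\mathbb Z\times\mathrm{Aff}$, namely
$$k=(0,\,s+1),\qquad g=(0,\,4s),\qquad h=(1,\,s/2). \tag{12}$$
In any chain solution they imply
$$h^2p<p_1\ \Rightarrow\ k^jp<hp\text{ for all }j\ge0. \tag{13}$$
Otherwise take the least $j$ with $k^jp\ge hp$. Then $j\ge1$, and
$$k^{3j}p\le k^{3(j-1)}gp\le gk^{j-1}p\le h^2p\le hk^jp\le k^jhp\le k^{2j}p.$$
So $k^{3j}p<p_1$ and $k^{3j}p\le k^{2j}p$. This is impossible, because the iterates of $p$ under $k$ increase strictly until they reach $p_1$.

**Step 4** *The system and its group solution.*

Let $\Lambda$ consist of the generators of $\Gamma$, their formal inverses, and a new letter $c$. As a monoid, $\Gamma$ is presented by finitely many relations $\rho=1$ with $\rho$ nonempty. Let $\mathcal R$ consist of the length-preserving relations $\rho=c^{|\rho|}$, together with $\lambda c=c\lambda$ for $\lambda\in\Lambda$.

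Call two words over $\Lambda$ *equivalent* if they have the same length, and the same value in $\Gamma$ when $c$ is read as $1$. If $\omega,\omega'$ are equivalent, then for large $l$ the relations $\mathcal R$ transform $c^l\omega$ into $c^l\omega'$. To see this, follow a derivation in $\Gamma$, spending letters $c$ to insert a word $\rho$ and recovering them when one is deleted.

Let $\tau_0,\tau_1$ be nonempty words over $\Lambda$ of equal length. The system $\Sigma(\tau_0,\tau_1)$ has the variables $\Lambda\cup\{k,g,h,\bar k,\bar g,\bar h,z\}$ and the following inequalities:

- (a) $\Theta(k,g,h)$, $\Theta(\bar k,\bar g,\bar h)$, $\bar h^2<z$, $h<\bar k$, and $\lambda<\bar k$ for $\lambda\in\Lambda$;
- (b) $\ell<k\ell'$ and $\ell'<k\ell$ for each relation $\ell=\ell'$ in $\mathcal R$;
- (c) $\lambda k<k^2\lambda$ for $\lambda\in\Lambda$, and $hc<ch$;
- (d) $h^2\tau_0<\tau_1$.

*If $\tau_0$ and $\tau_1$ have different images in $H$, this system has a group solution.* Reversing the order of $H$ if necessary, assume the image of $\tau_0$ is the smaller one. Work in $B\times\mathbb Z\times H\times B$. Place the triple (12) in the first factor for $\bar k,\bar g,\bar h$, and in the last factor for $k,g,h$. Put $z=\bar h^3$.

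Give each $\lambda\in\Lambda$ the value $(1_B,1,\lambda_H,k)$, where $\lambda_H$ is its image in $H$ and $c_H$ is the identity. A word $\omega$ over $\Lambda$ then has the value $(1_B,|\omega|,\omega_H,k^{|\omega|})$.

All variables exceed the identity, and (a) is clear. The relations $\mathcal R$ hold exactly, which gives (b). The letters of $\Lambda$ commute with $k$, and $hk<kh$, which gives (c). The third coordinate gives (d).

**Step 5** *Chain solutions respect equivalence.*

Take any chain solution of $\Sigma(\tau_0,\tau_1)$. We have $\bar h^2p_0\le zp_0<p_1$. By (13) for the barred triple, the set
$$\Omega=\{p:\ p\le\bar k^jp_0\text{ for some }j\}$$
does not contain $p_1$. By (a), it is mapped into itself by $h$ and by each letter of $\Lambda$. So (13) for the unbarred triple gives $k^jp<hp$ for all $j$ and all $p\in\Omega$.

For a relation $\ell=\ell'$ of $\mathcal R$, read in either direction, and words $\alpha,\beta$ over $\Lambda$, (b) and (c) give the pointwise inequalities
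$$\alpha\ell\beta\le\alpha k\ell'\beta\le k^{2^{|\alpha|}}\alpha\ell'\beta.$$
Hence for equivalent words $\omega,\omega'$ there are $l,j$ with $c^l\omega\le k^jc^l\omega'$. As $c^l\omega'p_0\in\Omega$, we get
$$c^l\omega p_0\le k^jc^l\omega'p_0<hc^l\omega'p_0\le c^lh\omega'p_0.$$
Since $c^l$ increases weakly, we conclude that
$$\omega,\omega'\text{ equivalent}\ \Rightarrow\ \omega p_0<h\omega'p_0. \tag{14}$$

**Step 6** *The two statements.*

For *i)*, let $\tau_0,\tau_1$ be $[\sigma_0],[\pi_n]$, padded with $c$ to a common positive length. Put $\Sigma_n=\Sigma(\tau_0,\tau_1)$. If $n\notin E_0$, then (10), (11) and Step 4 give a group solution. If $n\in E_0$, the two words are equivalent. In a chain solution, (14) and (d) would then give
$$\tau_1p_0<h\tau_0p_0\le h^2\tau_0p_0\le\tau_1p_0,$$
which is impossible.

For *ii)*, let $\tau_0,\tau_1$ be $[\sigma_0],[\sigma_1]$, padded to a common positive length $L$. The system $\Sigma^*=\Sigma(\tau_0,\tau_1)$ has a group solution. Let $l$ be the length of $[\pi_n]$, and put
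$$\omega_n=[\pi_n]c^L,\qquad\omega_n'=h\tau_0c^l.$$
If $n\in E_0$, then $\omega_n$ is equivalent to $\tau_0c^l$, and (14) gives $\omega_np_0<\omega'_np_0$. If $n\in E_1$, it is equivalent to $\tau_1c^l$, so (d) and (14) give
$$h\omega'_np_0\le\tau_1c^lp_0<h\omega_np_0.$$
Hence $\omega'_np_0<\omega_np_0$.

**Step 7** *Making the systems basic.*

In an inequality that is not basic, replace a factor $uv$ by a new variable $w$. Add $uv<w$ if the factor is on the smaller side, and $w<uv$ if it is on the larger side.

By monotonicity, a chain solution of the new system solves the old one. A group solution of the old system in $G$ gives one of the new system in $G\times\mathbb Z$: the old variables get second coordinate $0$, and $w$ is $(uv,1)$ or $(uv,-1)$ respectively. Finitely many replacements produce a basic system. ∎

### 8.6 Theorem 1 *ii)*

Fix a finite list of nonnegative integer matrices. For each rational problem $P$ introduce an unknown $Z_P\in\Phi(P)$, and impose these conditions:

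- the unknowns respect permutations of agents and of resources;
- $Z_P=y$ whenever $y$ is in the list and has margins $P$;
- for each submatrix $Z'$ of $Z_P$ and each rational problem $P'$ of the size of $Z'$,
$$\|Z'-Z_{P'}\|_\infty\le\|\operatorname{margins}(Z')-P'\|_1.$$

If the list is admissible, then by (1) the rule selecting it provides a solution.

Conversely, take a solution. The last condition with $Z'=Z_P$ shows that $P\mapsto Z_P$ is Lipschitz for each size, so it extends to a rule $F$. Letting $P'$ tend to the margins of $Z'$ shows that each submatrix $Z'$ is $F$-fair. By continuity $F$ is consistent at all problems. So the list is admissible.

Each condition is closed and involves finitely many unknowns, and each $\Phi(P)$ is compact. By Tychonoff's theorem, the list is inadmissible if and only if some finite set of conditions has no solution. A finite set of conditions is a Boolean combination of rational linear inequalities, so its solvability is decidable. Running through all lists and all finite sets of conditions enumerates the inadmissible lists. ∎
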